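\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dreal}{d_{\mathrm{real}}}
\newcommand{\dbin}{d_{\mathrm{bin}}}
\newcommand{\dsep}{d_{\mathrm{sep}}}
\newcommand{\parabegin}[1]{\vspace{3pt}\noindent\textbf{#1}}

\title{Full Expressiveness of Bilinear Scoring Functions:\\ Exact Criterion and Optimal Dimension\\ for Every Structure and Query Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{
\begin{abstract}
Many scoring functions for knowledge graphs (KGs), including ComplEx, SimplE and QuatE, are specified by a $K\times K$ structure matrix $\bm A$. Zhang, Yao and Kwok gave a condition on $\bm A$ under which dimension $2KNR$ suffices to fit every real tensor on $N$ entities and $R$ relations. However, the condition is not necessary and the dimension is not optimal. In this paper, we first show that $\bm A$ is fully expressive exactly when $\bm A\ne\pm\bm A^\top$. Then, for every such $\bm A$, we determine the least dimension that fits all real tensors, with its leading constant, as $N$ and $R$ grow in any ratio. It is the largest of three parameter counts, taken for the whole tensor, its symmetric part and its skew-symmetric part. For ComplEx and SimplE it is $(1+o(1))N^2R/(N+R)$. For binary tensors the formula is tight within a factor $\log_26$, and asymptotically exact when $R/N\to\infty$. Finally, we prove the corresponding criterion and dimension formula for path queries of any length $L$. None of the standard hand-designed structures is fully expressive for two hops. An expressive structure exists if and only if $K\ge\max\{2,L\}$, and for $K>L$ a cyclic structure attains the optimum of one parameter per score.
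\end{abstract}
\begin{IEEEkeywords}
Knowledge graph, Bilinear model, Full expressiveness, Multi-hop query, Tensor decomposition
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{} knowledge graph (KG) records facts as triples $(h,r,t)$, where a relation $r$ links a head entity $h$ to a tail entity $t$. An embedding model assigns a vector to each of the $N$ entities and $R$ relations, and a scoring function turns these vectors into a score for each triple. The scoring function is \emph{fully expressive} if it can reproduce every KG once the embedding dimension $d$ is large enough.

Zhang, Yao and Kwok~\cite{zhang2023}, extending~\cite{zhang2020}, describe a large family of bilinear models (BLMs) by a $K\times K$ structure matrix $\bm A$, and search this family automatically. Their main theorem~\cite[Proposition~1]{zhang2023} says that $\bm A$ is fully expressive if it can produce both a symmetric and a skew-symmetric relation matrix. The proof fits an arbitrary real tensor with $d=2KNR$. This leaves open which structures are expressive, how large $d$ has to be, and whether some expressive structures are more economical than others. The same models are also applied to multi-hop queries, which the theorem does not cover.

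We address these questions for the whole family. Our contributions are the following.
\begin{itemize}
\item We characterize the fully expressive structures for each query length $L$ (Proposition~\ref{pr:crit}). For $L=1$ the condition is $\bm A\neq\pm\bm A^\top$.

\item We determine the least dimension that fits all real tensors, with its leading constant, for every expressive structure and every $L$ (Proposition~\ref{pr:main}). This is the main result. For $L=1$ the dimension is
\begin{equation}\label{eq:intro}
(1+o(1))\,\frac{KN^2R}{\min\{kN+sR,\ 2(k_+N+s_+R),\ 2(k_-N+s_-R)\}}
\end{equation}
as $\min\{N,R\}\to\infty$, where the integers $k,s,k_\pm,s_\pm\le K$ are read off from $\bm A$.

\item We show that binary tensors need the same dimension up to an explicit constant factor (Proposition~\ref{pr:bin}).

\item We show that $K\ge 2$ chunks support exactly the query lengths $L\le K$, and give a structure of asymptotically least dimension for every $L<K$ (Proposition~\ref{pr:best}).
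\end{itemize}

\parabegin{Notations.}
Bold lowercase and uppercase letters stand for vectors and matrices. We write $\bm E_h$ for row $h$ of $\bm E$, $\bm e_i$ for a unit vector, and $[n]=\{1,\dots,n\}$. Throughout, $\rho=\min\{N,R\}$. Asymptotic statements refer to $\rho\to\infty$, with implied constants depending only on $K$ and $L$. Embedding dimensions are counted over $\R$.

\section{Background and Related Works}

\subsection{Bilinear Scoring Functions}

\begin{definition}[Unified BLM~\cite{zhang2023}]
Let $d=Km$, and split each embedding into $K$ chunks of length $m$. For $\bm A\in\{0,\pm1,\dots,\pm K\}^{K\times K}$ and a relation embedding with chunks $\bm r^{(1)},\dots,\bm r^{(K)}$, let $g_K(\bm A,\bm r)$ be the $d\times d$ matrix with $(i,j)$ block $\mathrm{sign}(A_{ij})\,\mathrm{diag}(\bm r^{(|A_{ij}|)})$. The block is zero if $A_{ij}=0$. The score of a triple is $f(h,r,t)=\bm h^\top g_K(\bm A,\bm r)\bm t$.
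\end{definition}

With $K=4$, this includes DistMult~\cite{yang2015}, ComplEx~\cite{trouillon2017}, SimplE~\cite{kazemi2018}, Analogy~\cite{liu2017} and QuatE~\cite{zhang2019}. ComplEx and SimplE are known to be fully expressive in real dimension $2NR$~\cite{trouillon2017,kazemi2018}. Wang et al.~\cite{wang2018} study universality and subsumption among individual BLMs. On the side of lower bounds, Badreddine et al.~\cite{badreddine2026} derive requirements of order $N$ from the rank of a linear output layer. We will see that the true order for unified BLMs is $N\min\{N,R\}$.

\subsection{Multi-hop Query}

Following~\cite{guu2015,zhang2023}, a path query of length $L$ is scored by
\begin{equation}\label{eq:score}
f(h,r_1\circ\dots\circ r_L,t)=\bm h^\top g_K(\bm A,\bm r_1)\cdots g_K(\bm A,\bm r_L)\,\bm t .
\end{equation}
These scores form a tensor in $\V=\V_{N,R}=(\R^N)^{\otimes2}\otimes(\R^R)^{\otimes L}$, whose \emph{cells} are indexed by $(h,t,r_1,\dots,r_L)$. Hayashi and Shimbo~\cite{hayashi2019} point out that commuting relation matrices cannot detect the order of a path, and propose a non-commutative model. Proposition~\ref{pr:crit} gives the complete list of obstructions to full expressiveness.

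\begin{definition}[Expressiveness and its dimension]
Fix $\bm A,L,N,R$. Each of the following is the least multiple of $K$ with the stated property, or $\infty$ if there is none.
\begin{itemize}
\item $\dreal$: every tensor in $\V$ is a score tensor in this dimension.
\item $\dbin$: every $0/1$ tensor in $\V$ is a score tensor in this dimension.
\item $\dsep$: for every $0/1$ tensor there are embeddings of this dimension and a threshold $\tau$ with $f>\tau$ on the ones and $f<\tau$ on the zeros.
\end{itemize}
We call $\bm A$ \emph{$L$-hop fully expressive} if $\dbin<\infty$ for all $N,R$.
\end{definition}

Clearly $\dsep\le\dbin\le\dreal$. For $L=1$ this is full expressiveness as defined in~\cite{zhang2023}, and the bound proved there is $\dreal\le2KNR$. For $L\ge2$, $N$ counts the entities that occur as endpoints of queries. Every $0/1$ tensor is the answer tensor of some KG on such endpoints: for each entry equal to one, add a path with new interior entities.

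\subsection{Tensor Rank}

For $L=1$ and $\bm A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, the number $\dreal/2$ is the maximal real rank of an $N\times N\times R$ tensor. The rank of a generic tensor was estimated by Lickteig~\cite{lickteig1985}, and maximal rank is at most twice generic rank~\cite{blekherman2015}.

The closest earlier result is due to Buczy\'nski and Micha{\l}ek~\cite{buczynski2026}. They prove that the maximal rank in format $an\times bn\times cn$ is $\frac{abc}{a+b+c}n^2+O(n^{3/2})$ for fixed $a,b,c$. This settles the structure just displayed when $R/N$ is fixed, with a better error term than ours. We use their criterion that a decomposition of zero with surjective differential bounds the length of all decompositions~\cite[Lemma~2.1]{buczynski2026}. We also adapt the stationarity argument of Blomenhofer and Casarotti~\cite{blomenhofer2023}, who build on work of {\AA}dlandsvik and Nenashev to bound generic ranks in an irreducible representation.

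In both works the answer is governed by a single parameter count. That fails for general BLMs. Heads and tails share their embeddings, as do the relations along a path, so $\V$ is a reducible representation of the symmetry group. A quotient of $\V$ may then depend on too few of the parameters. Our main result says that such quotients are the only obstruction to leading order.

\section{Expressiveness of Unified Bilinear Models}

\subsection{A Tensor View of BLM}

For $\bm x\in\R^K$, write $g(\bm x)=g_K(\bm A,\bm x)\in\R^{K\times K}$. We identify tensors in $\V_{K,K}$ with multilinear forms that have two \emph{entity slots} and $L$ \emph{relation slots}. The \emph{core} of $\bm A$ is the form
\[
F(\bm u,\bm v,\bm x_1,\dots,\bm x_L)=\bm u^\top g(\bm x_1)\cdots g(\bm x_L)\bm v .
\]
For $H\in\V_{K,K}$, $\bm E\in\R^{N\times K}$ and $\bm C\in\R^{R\times K}$, let
\[
\phi_H(\bm E,\bm C)=(\bm E^{\otimes2}\otimes\bm C^{\otimes L})H\in\V_{N,R}.
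\]
Its entries are $H(\bm E_h,\bm E_t,\bm C_{r_1},\dots,\bm C_{r_L})$. We put $\phi=\phi_F$ and call the values of $\phi$ \emph{atoms}. Grouping the $\ell$th coordinates of all $K$ chunks, for $\ell\in[m]$, makes $g_K(\bm A,\bm r)$ block diagonal with $m$ blocks of the form $g(\bm x)$. Hence \emph{the score tensors in dimension $Km$ are exactly the sums of $m$ atoms}.

The group $\Gamma=S_2\times S_L$ permutes the entity slots and the relation slots. Its group algebra $\R[\Gamma]$ consists of the real linear combinations of these permutations. Each $p\in\R[\Gamma]$ acts on every $\V_{N,R}$, and $p\,\phi=\phi_{pF}$. For example, $p$ may take the symmetric part in $h$ and $t$.

\subsection{Fully Expressive Structures}

The first result reduces expressiveness to a property of the core. It is proved in Appendix~\ref{app:crit}.

\begin{prop}\label{pr:crit}
For any $\bm A$ and $L\geq 1$, the following are equivalent:
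\begin{enumerate}
\item[(a)] $\dreal<\infty$ for all $N,R$;
\item[(b)] $\bm A$ is $L$-hop fully expressive;
\item[(c)] $\dsep<\infty$ for all $N,R$;
\item[(d)] $pF\ne0$ for every nonzero $p\in\R[\Gamma]$, and $-F$ is a sum of atoms in $\V_{K,K}$.
\end{enumerate}
The second requirement in (d) always holds when $L$ is odd. For $L=1$, the conditions hold if and only if $\bm A\ne\bm A^\top$ and $\bm A\ne-\bm A^\top$, and then $\dreal\le K\min\{\tfrac32NR,\,N^2\}$ for all $N,R$.
\end{prop}

The case $L=1$ already weakens the hypothesis of~\cite[Proposition~1]{zhang2023} and lowers its dimension at every size.\footnote{The two matrices in that hypothesis have to be nonzero, which is automatic when every label in $[K]$ occurs in $\bm A$. Otherwise the $2\times2$ identity structure would qualify, since $g(\bm e_2)=\bm0$ is skew-symmetric.}

\subsection{Optimal Embedding Dimension}

To fit all of $\V$, a model must fit each image $p\V$. The next definition measures the size of this image and the number of coordinates that influence it.

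\begin{definition}[Profile]
For nonzero $p\in\R[\Gamma]$, let $\mathcal N_e(p)$ be the space of $\bm u\in\R^K$ such that $pF$ vanishes whenever one of its entity arguments is $\bm u$. Define $\mathcal N_r(p)$ in the same way for relation arguments. The \emph{profile} of $p$ consists of
\[
w(p)=\frac{\dim (p\,\R[\Gamma])}{|\Gamma|},\qquad k(p)=K-\dim\mathcal N_e(p),\qquad s(p)=K-\dim\mathcal N_r(p).
\]
\end{definition}

Only finitely many profiles occur, and they do not depend on $N$ or $R$. If $\bm A$ is $L$-hop fully expressive, then $pF\neq0$, so $k(p),s(p)\ge1$. The main result follows; its proof is given in Appendix~\ref{app:main}.

\begin{prop}\label{pr:main}
Let $\bm A$ be $L$-hop fully expressive, and put
\begin{equation}\label{eq:mu}
\mu=KN^2R^L\max_{0\ne p\in\R[\Gamma]}\frac{w(p)}{k(p)N+s(p)R}.
\end{equation}
Then, uniformly in the ratio $R/N$,
\[
\dreal=\big(1+O(\rho^{-1/6})\big)\,\mu .
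\]
\end{prop}

Taking $p=1$ for the left inequality, and using $w(p)\le1\le k(p),s(p)$ for the right one, we get
\begin{equation}\label{eq:range}
\frac{N^2R^L}{N+R}\le\mu\le K\,\frac{N^2R^L}{N+R}.
\end{equation}
A model has $(N+R)d$ parameters, so equality on the left means one parameter per score.

\subsection{Binary Tensors}

There are only finitely many binary tensors of each size, so a dimension count says nothing about them. They still need a dimension of the same order, as shown in Appendix~\ref{app:bin}.

\begin{prop}\label{pr:bin}
Let $\bm A$ be $L$-hop fully expressive. Then:
\begin{enumerate}
\item[(i)] $\dbin\ge(1-o(1))\,\mu/\log_2(2L+4)$;
\item[(ii)] if $R/N\to0$, then $\dbin\ge(\tfrac12-o(1))\,\mu$;
\item[(iii)] if $L=1$ and $R/N\to\infty$, then $\dbin=(1+o(1))\,\mu$;
\item[(iv)] $\dsep=\Theta(\mu)$.
\end{enumerate}
\end{prop}

We do not determine the leading constant of $\dbin$ outside case (iii), or that of $\dsep$.

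\section{Consequences for Structure Search}

\subsection{KG Completion}

Let $L=1$, and let $\iota$ exchange head and tail. A nonzero $p$ is either invertible or a multiple of $1\pm\iota$. An invertible $p$ has the same profile as $1$, because applying $p$ or $p^{-1}$ to a form can only enlarge its two null spaces. So three profiles remain, with $w=1,\frac12,\frac12$.

They are easy to compute. Put $\mathcal M=\{g(\bm x):\bm x\in\R^K\}$ and $\mathcal M_\pm=\{\bm M\pm\bm M^\top:\bm M\in\mathcal M\}$. Let $s=\dim\mathcal M$, and let $k$ be the dimension spanned by all rows and columns of matrices in $\mathcal M$. Define $s_\pm,k_\pm$ from $\mathcal M_\pm$ in the same way. Then Proposition~\ref{pr:main} becomes~\eqref{eq:intro}. In particular, $\mu$ has the least possible value $N^2R/(N+R)$ for all $N,R$ if and only if
\[
k=s=K\quad\text{and}\quad k_+,\,k_-,\,s_+,\,s_-\ge K/2 .
\]

\begin{table}[ht]
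\centering
\caption{Optimal dimensions for $K=4$ and $L=1$. The bound of~\cite{zhang2023} is $8NR$ in every row.}
\label{tab:dim}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc|c}
\toprule
structure & $(k,s)$ & $(k_+,s_+)$ & $(k_-,s_-)$ & $\mu$\\
\midrule
ComplEx & $(4,4)$ & $(4,2)$ & $(4,2)$ & $N^2R/(N+R)$\\
SimplE & $(4,4)$ & $(4,2)$ & $(4,2)$ & $N^2R/(N+R)$\\
Analogy & $(4,4)$ & $(4,3)$ & $(2,1)$ & $N^2R/(N+R/2)$\\
QuatE & $(4,4)$ & $(4,1)$ & $(4,3)$ & $N^2R/\min\{N+R,\ 2N+R/2\}$\\
QuatE with $A_{22}=A_{33}=A_{44}=0$ & $(4,4)$ & $(1,1)$ & $(4,3)$ & $2N^2R/(N+R)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:dim} lists examples, all with the same number of parameters at a given dimension. QuatE attains the least value of $\mu$ exactly when $R\le2N$. Beyond that point its symmetric part is the bottleneck. The last structure needs twice the dimension of ComplEx at every ratio.

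\subsection{Multi-hop Query}

None of the five named models is $2$-hop fully expressive. In DistMult, ComplEx and Analogy the matrices $g(\bm x)$ commute. In QuatE each $g(\bm x)$ is a scalar matrix plus a skew-symmetric one, so commutators are skew-symmetric. All four therefore satisfy
\[
f(h,r_1\circ r_2,t)+f(t,r_1\circ r_2,h)=f(h,r_2\circ r_1,t)+f(t,r_2\circ r_1,h).
\]
In SimplE every product $g(\bm x)g(\bm y)$ is diagonal, so $f(h,r_1\circ r_2,t)=f(t,r_1\circ r_2,h)$.

Other members of the search space do better. The \emph{cyclic structure} has $A_{i,i+1}=i$ for $i<K$, $A_{K,1}=K$, and zeros elsewhere. The next result is proved in Appendix~\ref{app:best}.

\begin{prop}\label{pr:best}
An $L$-hop fully expressive $K\times K$ structure exists if and only if $K\ge\max\{2,L\}$. If $K>L$, the cyclic structure is $L$-hop fully expressive and has
\[
\dreal=\big(1+O(\rho^{-1/6})\big)\frac{N^2R^L}{N+R},
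\]
which is asymptotically least among all structures of all sizes.
\end{prop}

Thus with $K=4$ the cyclic structure is optimal for each of $L=1,2,3$, and no structure is fully expressive for five hops. For $K\ge3$ the cyclic structure has full rank and uses every label, so it passes the degeneracy filter of~\cite{zhang2023}. Yet it produces no nonzero symmetric or skew-symmetric matrix, so it fails both conditions of~\cite[Proposition~1]{zhang2023}.

\section{Conclusion}

We characterized the fully expressive unified BLMs for every query length, and found the dimension at which each of them fits all real tensors, including the leading constant. This constant depends on how the parameters are shared among the symmetry types of the score tensor, and it separates structures that have equally many parameters. The results concern worst-case representation and make no claim about training or generalization. The leading constant for binary tensors in general, and the best error term, remain open.

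\begin{thebibliography}{99}
\bibitem{zhang2023} Y.~Zhang, Q.~Yao, and J.~T. Kwok. Bilinear scoring function search for knowledge graph learning. \emph{IEEE TPAMI}, 2023. arXiv:2107.00184.
\bibitem{zhang2020} Y.~Zhang, Q.~Yao, W.~Dai, and L.~Chen. AutoSF: Searching scoring functions for knowledge graph embedding. In \emph{ICDE}, 2020.
\bibitem{yang2015} B.~Yang, W.~Yih, X.~He, J.~Gao, and L.~Deng. Embedding entities and relations for learning and inference in knowledge bases. In \emph{ICLR}, 2015.
\bibitem{trouillon2017} T.~Trouillon, C.~R. Dance, \'E.~Gaussier, J.~Welbl, S.~Riedel, and G.~Bouchard. Knowledge graph completion via complex tensor factorization. \emph{JMLR}, 18, 2017.
\bibitem{kazemi2018} S.~M. Kazemi and D.~Poole. SimplE embedding for link prediction in knowledge graphs. In \emph{NeurIPS}, 2018.
\bibitem{liu2017} H.~Liu, Y.~Wu, and Y.~Yang. Analogical inference for multi-relational embeddings. In \emph{ICML}, 2017.
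\bibitem{zhang2019} S.~Zhang, Y.~Tay, L.~Yao, and Q.~Liu. Quaternion knowledge graph embeddings. In \emph{NeurIPS}, 2019.
\bibitem{wang2018} Y.~Wang, R.~Gemulla, and H.~Li. On multi-relational link prediction with bilinear models. In \emph{AAAI}, 2018.
\bibitem{badreddine2026} S.~Badreddine, E.~van Krieken, and L.~Serafini. On the theoretical limitations of embedding-based link prediction. In \emph{ICML}, 2026. arXiv:2506.22271.
\bibitem{guu2015} K.~Guu, J.~Miller, and P.~Liang. Traversing knowledge graphs in vector space. In \emph{EMNLP}, 2015.
\bibitem{hayashi2019} K.~Hayashi and M.~Shimbo. A non-commutative bilinear model for answering path queries in knowledge graphs. In \emph{EMNLP-IJCNLP}, 2019. arXiv:1909.01567.
\bibitem{lickteig1985} T.~Lickteig. Typical tensorial rank. \emph{Linear Algebra Appl.}, 69:95--120, 1985.
\bibitem{blekherman2015} G.~Blekherman and Z.~Teitler. On maximum, typical and generic ranks. \emph{Math. Ann.}, 362:1021--1031, 2015.
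\bibitem{buczynski2026} J.~Buczy\'nski and M.~Micha{\l}ek. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052, 2026.
\bibitem{blomenhofer2023} A.~Taveira Blomenhofer and A.~Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.
\bibitem{procesi2007} C.~Procesi. \emph{Lie Groups: An Approach through Invariants and Representations}. Springer, 2007.
\bibitem{heintz1983} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.}, 24:239--277, 1983.
\bibitem{warren1968} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\bibitem{alon1985} N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.
\bibitem{amitsur1950} S.~A. Amitsur and J.~Levitzki. Minimal identities for algebras. \emph{Proc. Amer. Math. Soc.}, 1:449--463, 1950.
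\end{thebibliography}

\appendices
\section{Proofs}

Let $\mathcal K_{N,R}$ be the set of finite sums of atoms in $\V_{N,R}$. Scaling $\bm E$ shows that a nonnegative multiple of an atom is an atom, so $\mathcal K_{N,R}$ is a convex cone. If it equals $\V_{N,R}$, then $\dreal<\infty$: it is enough to decompose the finitely many signed coordinate tensors and rescale.

For matrices $\bm E',\bm C'$ of compatible sizes,
\begin{equation}\label{eq:equiv}
(\bm E'^{\otimes2}\otimes\bm C'^{\otimes L})\,\phi(\bm E,\bm C)=\phi(\bm E'\bm E,\bm C'\bm C).
\end{equation}
So such maps send atoms to atoms. In particular, $\mathbb G=\mathrm{GL}_N(\R)\times\mathrm{GL}_R(\R)$ acts on parameters $z=(\bm E,\bm C)$ and on $\V$, with $\phi(\gamma z)=\gamma\phi(z)$. Its action on $\V$ commutes with $\R[\Gamma]$.

\subsection{Proposition~\ref{pr:crit}}\label{app:crit}

\subsubsection{Auxiliary Lemmas}

\begin{lemma}\label{lm:sw}
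Every $\mathbb G$-invariant subspace $Z\subseteq\V$ is the kernel of some $p\in\R[\Gamma]$.
\end{lemma}

\begin{proof}
Since $\mathbb G$ is closed under transposition, $Z^\perp$ is invariant too. So the orthogonal projection onto $Z^\perp$ commutes with $\mathbb G$. Schur--Weyl duality in characteristic zero~\cite{procesi2007} states that the linear maps on $(\R^n)^{\otimes j}$ commuting with $\mathrm{GL}_n(\R)$ are the linear combinations of permutations of the factors. The commutant of $\mathbb G$ is the tensor product of the commutants of its two factors. Hence the projection is given by an element of $\R[\Gamma]$.
\end{proof}

\begin{lemma}\label{lm:size}
Let $0\neq p\in\R[\Gamma]$. Then $p\V\ne0$ when $N\ge2$ and $R\ge L$, and $\dim p\V=(1+O(1/\rho))\,w(p)N^2R^L$.
\end{lemma}

\begin{proof}
The group $\Gamma$ permutes the cells. It acts freely on those with $h\ne t$ and pairwise distinct $r_1,\dots,r_L$. Each such orbit spans a copy of the regular representation, on which $p$ has rank $w(p)|\Gamma|\ge1$. The other cells form a fraction $O(1/\rho)$ of all cells.
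\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:crit}}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate.

\emph{(c)$\Rightarrow$(a).} Suppose that $\mathcal K_{N,R}\ne\V_{N,R}$. A convex cone other than the whole space lies in a closed half-space, so some nonzero linear functional $\lambda$ is nonnegative on all atoms. Let $\bm D=[\bm I_N,-\bm I_N]$, and define $\lambda'=\lambda\circ(\bm D^{\otimes2}\otimes\bm I_R^{\otimes L})$ on $\V_{2N,R}$. Then $\lambda'$ is nonzero, is nonnegative on atoms by~\eqref{eq:equiv}, and vanishes on the all-ones tensor $\mathbf 1$. Consider the binary tensor with ones exactly where the coefficient of $\lambda'$ is negative. A score tensor $S$ separating it at threshold $\tau$ would satisfy $0\le\lambda'(S)=\lambda'(S-\tau\mathbf 1)<0$. So (c) fails.

\emph{(a)$\Rightarrow$(d).} By (a), $-F$ is a sum of atoms. If $pF=0$, then $p$ kills every atom, and hence all of $\V_{2,L}$. Lemma~\ref{lm:size} gives $p=0$.

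\emph{(d)$\Rightarrow$(a).} We may assume $N,R\ge K$, since entities and relations can be deleted. By (d) and~\eqref{eq:equiv}, the negative of every atom is a sum of atoms. So $\mathcal K_{N,R}$ is an invariant subspace, and it equals $\ker p$ for some $p$ by Lemma~\ref{lm:sw}. Then $\phi_{pF}$ vanishes identically. Taking $\bm E$ and $\bm C$ injective gives $pF=0$. Thus $p=0$ and $\mathcal K_{N,R}=\V_{N,R}$.

If $L$ is odd, then $-F=\phi(\bm I,-\bm I)$ is an atom.

Now let $L=1$, and let $F_+,F_-$ be the symmetric and skew-symmetric parts of $F$ in the entity slots. Then $(\alpha+\beta\iota)F=(\alpha+\beta)F_++(\alpha-\beta)F_-$. So (d) holds exactly when both parts are nonzero, that is, when $\bm A\ne\pm\bm A^\top$.

In that case choose $\bm M,\bm M'\in\mathcal M$ and vectors with $\bm u^\top(\bm M-\bm M^\top)\bm v=2$ and $\bm u'^\top\bm M'\bm u'=1$. For $\bm E=\bm a\bm u^\top+\bm b\bm v^\top$, the skew-symmetric part of $\bm E\bm M\bm E^\top$ is $\bm a\bm b^\top-\bm b\bm a^\top$. Hence $\lfloor N/2\rfloor$ such terms match the skew-symmetric part of any $N\times N$ matrix. The remainder is symmetric, so it is a sum of $N$ terms $\alpha\bm a\bm a^\top=\bm E(\alpha\bm M')\bm E^\top$ with $\bm E=\bm a\bm u'^\top$. Treating one relation at a time, with all other rows of $\bm C$ zero, uses at most $3NR/2$ atoms.

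This also shows that $\R^{N\times N}$ has a basis $\bm E^{(i)}g(\bm x^{(i)})\bm E^{(i)\top}$, $i\in[N^2]$. Expand each relation slice in this basis and absorb the coefficients into the rows of $\bm C^{(i)}$. This uses $N^2$ atoms.
\end{proof}

\subsection{Proposition~\ref{pr:main}}\label{app:main}

For a parameter $z=(\bm E,\bm C)$, let $T_z\subseteq\V$ be the image of the differential of $\phi$ at $z$. By~\eqref{eq:equiv}, $T_{\gamma z}=\gamma T_z$ for $\gamma\in\mathbb G$. We look for atoms that sum to zero and whose spaces $T_z$ span $\V$. We first build a short zero sum that wastes few parameters in any image $p\V$, and then take enough translates of it.

\subsubsection{Auxiliary Lemmas}

The first lemma is the criterion of~\cite[Lemma~2.1]{buczynski2026} in our setting.

\begin{lemma}\label{lm:zero}
If $\sum_{i=1}^m\phi(z_i)=0$ and $\sum_{i=1}^mT_{z_i}=\V$, then $\dreal\le Km$.
\end{lemma}

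\begin{proof}
By the submersion theorem, the sums of $m$ atoms contain a neighborhood of zero. They are closed under positive scaling, so they exhaust $\V$.
\end{proof}

The next lemma extends the stationarity argument of~\cite[Lemma~3.2]{blomenhofer2023} to the reducible space $\V$.

\begin{lemma}\label{lm:span}
Let $W\subseteq\V$ be a subspace and $n\ge1$ an integer such that $n\dim pW\ge\dim p\V$ for every $p\in\R[\Gamma]$. Then $\V$ is a sum of at most $n+\dim W$ translates $\gamma W$ with $\gamma\in\mathbb G$.
\end{lemma}

\begin{proof}
For $\bm\gamma=(\gamma_1,\dots,\gamma_j)\in\mathbb G^j$, put $S(\bm\gamma)=\sum_i\gamma_iW$. Let $\sigma_j$ be the largest dimension of $S(\bm\gamma)$, and let $\Omega_j$ be the set of tuples attaining it. The space $S(\bm\gamma)$ is the column space of a matrix with polynomial entries, so $\Omega_j$ is a nonempty Zariski-open subset of a real affine space. It is invariant under reordering and under simultaneous left multiplication by $\mathbb G$. Call a tuple \emph{general} if each of its subtuples lies in the corresponding set $\Omega_i$. General tuples of any given length form a nonempty Zariski-open set.

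For a general tuple $(\gamma_0,\bm\gamma)$ of length $j+1$,
\[
a_j:=\dim\big(\gamma_0W\cap S(\bm\gamma)\big)=\dim W+\sigma_j-\sigma_{j+1}.
\]
These integers are nondecreasing in $j$ and lie between $0$ and $\dim W$. So $a_j=a_{j+1}$ for some $j$ with $n\le j\le n+\dim W$. Fix this $j$ and let
\[
Z=\bigcap_{\bm\gamma'\in\Omega_j}S(\bm\gamma').
\]
This subspace is $\mathbb G$-invariant, so $Z=\ker p$ for some $p$ by Lemma~\ref{lm:sw}.

Take a general tuple $(\gamma_0,\bm\gamma,\bm\gamma')$ with $\bm\gamma,\bm\gamma'\in\mathbb G^j$, and put $I=\gamma_0W\cap S(\bm\gamma)$. Appending one entry of $\bm\gamma'$ to $\bm\gamma$ leaves the intersection with $\gamma_0W$ unchanged, because the two intersections are nested and have dimension $a_j=a_{j+1}$. For the same reason we can then delete one entry of $\bm\gamma$. After $j$ such exchanges we obtain $I\subseteq S(\bm\gamma')$.

Keep $(\gamma_0,\bm\gamma)$ fixed. We have shown that $\dim(I+S(\bm\gamma'))\le\sigma_j$ for a nonempty Zariski-open set of $\bm\gamma'$. This inequality expresses the vanishing of minors, so it holds for every $\bm\gamma'$. For $\bm\gamma'\in\Omega_j$ it means $I\subseteq S(\bm\gamma')$. Therefore
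\begin{equation}\label{eq:sandwich}
\gamma_0W\cap S(\bm\gamma)\subseteq\ker p\subseteq S(\bm\gamma).
\end{equation}

Suppose that $v\in\gamma_0W$ and $pv\in pS(\bm\gamma)$. The right inclusion in~\eqref{eq:sandwich} gives $v\in S(\bm\gamma)$, and the left one then gives $pv=0$. The same argument applies after any reordering of $\gamma_0,\dots,\gamma_j$, with the same $p$. So the $j+1$ spaces $p\gamma_iW=\gamma_ipW$ are linearly independent, and
\[
(n+1)\dim pW\le(j+1)\dim pW\le\dim p\V\le n\dim pW .
\]
This forces $p\V=0$. By~\eqref{eq:sandwich}, $S(\bm\gamma)=\V$.
\end{proof}

The zero sum comes from an iterated finite difference. One construction serves all $p$ at once.

\begin{lemma}\label{lm:grid}
Suppose that $-F$ is a sum of $c\ge1$ atoms. Let $J=L+1$, and let $b\ge1$ be an integer with $JbK\le\rho$. There are parameters $z_1,\dots,z_q$ and a subspace $W\subseteq\sum_lT_{z_l}$ such that:
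\begin{enumerate}
\item[(i)] $\sum_l\phi(z_l)=0$ and $q\le b^J+c\big((b+1)^J-b^J\big)$;
\item[(ii)] $\dim W\le b^JK(N+R)$;
\item[(iii)] $\dim pW\ge b^J\big(k(p)(N-JbK)+s(p)(R-JbK)\big)$ for every $p\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $[JbK]$ into blocks $B_{j,i}$ of size $K$, with $j\in[J]$ and $i\in[b]$. Call an entity or relation index \emph{free} if it exceeds $JbK$. Let $x_{j,i}$ be the parameter $(\bm E,\bm C)$ in which both matrices equal $\bm I_K$ on the rows $B_{j,i}$ and vanish elsewhere. Put
\[
x_{j,0}=\frac1b\sum_{i=1}^bx_{j,i},\qquad
y_{\bm i}=\sum_{j=1}^Jx_{j,i_j}\quad(\bm i\in\{0,\dots,b\}^J),\qquad
W=\sum_{\bm i\in[b]^J}T_{y_{\bm i}} .
\]
Part (ii) holds because each $T_z$ has dimension at most $K(N+R)$.

For (i), consider the polynomial $\phi(\xi_1+\dots+\xi_J)$ in $J$ parameter variables. Let $\Delta_j$ act on the variable $\xi_j$ by
\[
\Delta_jP=\sum_{i=1}^bP|_{\xi_j=x_{j,i}}-b\,P|_{\xi_j=x_{j,0}} .
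\]
These operators commute, and $\Delta_j$ kills every polynomial of degree at most one in $\xi_j$. Our polynomial has total degree $L+2<2J$, so each of its monomials has degree at most one in some $\xi_j$. Applying $\Delta_1\cdots\Delta_J$ therefore gives
\[
\sum_{\bm i\in\{0,\dots,b\}^J}(-b)^{|\{j\,:\,i_j=0\}|}\,\phi(y_{\bm i})=0 .
\]
The $b^J$ terms with $\bm i\in[b]^J$ have coefficient one, and we keep their parameters $y_{\bm i}$. Each other term is an atom or the negative of an atom. By~\eqref{eq:equiv}, it is a sum of at most $c$ atoms. This gives the list $z_1,\dots,z_q$.

For (iii), let $H=pF$, so that $pT_z$ is the image of $d\phi_H$ at $z$. For each $\bm i\in[b]^J$, choose a direction $\dot y_{\bm i}=(\dot{\bm E},\dot{\bm C})$ supported on free rows, with the rows of $\dot{\bm E}$ in $\mathcal N_e(p)^\perp$ and those of $\dot{\bm C}$ in $\mathcal N_r(p)^\perp$. The space of all such choices has the dimension claimed in (iii). It is enough to show that
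\[
\sum_{\bm i'\in[b]^J}(d\phi_H)_{y_{\bm i'}}(\dot y_{\bm i'})=0
\]
forces all the directions to vanish.

Fix $\bm i\in[b]^J$, one of the $J+1$ slots, and a free index for that slot. Let $\bm u$ be the row of $\dot y_{\bm i}$ at this index. Number the other slots $1,\dots,J$. For arbitrary $a_1,\dots,a_J\in[K]$, give slot $j$ the $a_j$th index of $B_{j,i_j}$. This specifies a cell.

In this cell only the derivative in the chosen slot contributes, because the directions are supported on free rows. The row of $y_{\bm i'}$ read by slot $j$ is $\bm e_{a_j}$ if $i'_j=i_j$, and is zero otherwise. So only $\bm i'=\bm i$ contributes. The entry is the value of $H$ with $\bm u$ in the chosen slot and $\bm e_{a_1},\dots,\bm e_{a_J}$ in the others.

These values vanish for all $a_1,\dots,a_J$ and for every choice of slot of the same kind. Hence $\bm u$ lies in $\mathcal N_e(p)$ or $\mathcal N_r(p)$, respectively. It also lies in the orthogonal complement, so $\bm u=\bm 0$.
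\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:main}}

\begin{proof}
\emph{Lower bound.} Suppose that every tensor is a sum of $m$ atoms, and let $p\ne0$. The polynomial map
\begin{equation}\label{eq:proj}
(z_1,\dots,z_m)\longmapsto\sum_{i=1}^m\phi_{pF}(z_i)
\end{equation}
is onto $p\V$. It depends only on the projections of the entity rows onto $\mathcal N_e(p)^\perp$ and of the relation rows onto $\mathcal N_r(p)^\perp$. Hence $m(k(p)N+s(p)R)\ge\dim p\V$. Lemma~\ref{lm:size} now gives $\dreal\ge(1-O(1/\rho))\mu$.

\emph{Upper bound.} By Proposition~\ref{pr:crit}, $-F$ is a sum of $c$ atoms. Here $c=O(1)$, since there are finitely many structures of size $K$. For large $\rho$, apply Lemma~\ref{lm:grid} with $b=\lfloor\rho^{1/6}\rfloor$. Then $q\le(1+O(1/b))b^J$. By Lemmas~\ref{lm:size} and~\ref{lm:grid}(iii), the hypothesis of Lemma~\ref{lm:span} holds with an integer
\[
n\le\big(1+O(b/\rho)\big)\frac{\mu}{Kb^J}+1 .
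\]
So there are at most $n+\dim W$ elements $\gamma_a\in\mathbb G$ with $\sum_a\gamma_aW=\V$. The parameters $\gamma_az_l$ satisfy
\[
\sum_{a,l}\phi(\gamma_az_l)=\sum_a\gamma_a\sum_l\phi(z_l)=0,\qquad
\sum_{a,l}T_{\gamma_az_l}\supseteq\sum_a\gamma_aW=\V .
\]
Lemma~\ref{lm:zero} yields
\[
\dreal\le Kq(n+\dim W)\le\big(1+O(\rho^{-1/6})\big)\mu+O\big(b^{2J}(N+R)\big).
\]
By~\eqref{eq:range}, the last term is $O(\varepsilon\mu)$, where
\[
\varepsilon=\rho^{(L+1)/3}\max\{R^{-L},\ R^{2-L}N^{-2}\}.
\]
If $L\ge2$, then $\varepsilon\le\rho^{(L+1)/3-L}\le\rho^{-1}$. If $L=1$ and $R\le N$, then $\varepsilon=\rho^{-1/3}$. If $L=1$ and $N<R\le N^{7/6}$, then $\varepsilon=RN^{-4/3}\le\rho^{-1/6}$. This proves the bound in these cases.

It remains to treat $L=1$ and $R>N^{7/6}$. Here we fix the entity embeddings and vary only the relation embeddings. Apply Lemma~\ref{lm:span} in $\V_{N,1}=\R^{N\times N}$, taking for $W$ the space $\mathcal M$ placed in the upper left corner. For $p\ne0$ we have $\dim pW=s(p)$ and $\dim p\V_{N,1}=w(p)N^2+O(N)$. Hence
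\[
\R^{N\times N}=\sum_{i=1}^m\bm E^{(i)}\mathcal M\bm E^{(i)\top}\qquad\text{for some}\qquad m\le N^2\max_{p\ne0}\frac{w(p)}{s(p)}+O(N).
\]
Every relation slice can thus be written as $\sum_i\bm E^{(i)}g(\bm C^{(i)}_r)\bm E^{(i)\top}$, so $\dreal\le Km$. Finally,
\[
\frac{N^2}{s(p)}=\big(1+O(N/R)\big)\frac{N^2R}{k(p)N+s(p)R}
\]
and $N/R<\rho^{-1/6}$. The term $O(N)$ is $O(\mu/\rho)$ by~\eqref{eq:range}, which completes the proof.
\end{proof}

\subsection{Proposition~\ref{pr:bin}}\label{app:bin}

\subsubsection{Auxiliary Lemmas}

The following count is a standard use of the B\'ezout inequality~\cite{heintz1983}.

\begin{lemma}\label{lm:count}
Let $\Psi:\R^{n_1}\times\R^{n_2}\to\R^M$ be a polynomial map of degree at most $2$ in the first group of variables and at most $L$ in the second. Its image contains at most $\binom{n_1+n_2}{n_1}4^{n_1}(2L)^{n_2}$ points of $\{0,1\}^M$.
\end{lemma}

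\begin{proof}
Extend $\Psi$ to complex arguments, and let $Y\subseteq\mathbb C^M$ be the Zariski closure of its image. It is irreducible, of some dimension $e$. At a point where the Jacobian has rank $e$, select $e$ variables with independent columns, say $e_1$ from the first group and $e_2$ from the second. Freeze the other variables. The restricted map still has dense image in $Y$.

Composition with the restricted map embeds the polynomial functions of degree at most $\nu$ on $Y$ into a space of dimension $\binom{2\nu+e_1}{e_1}\binom{L\nu+e_2}{e_2}$. The dimension of the former space is asymptotic to $(\deg Y)\nu^e/e!$ as $\nu\to\infty$. Therefore $\deg Y\le\binom e{e_1}2^{e_1}L^{e_2}$.

Any irreducible variety $Y$ of dimension $e$ contains at most $2^e\deg Y$ binary points. This is clear for $e=0$. Otherwise some coordinate is nonconstant on $Y$. Setting it to $0$, or to $1$, gives components of dimension $e-1$ whose degrees sum to at most $\deg Y$, and induction applies.

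The resulting bound $\binom{e_1+e_2}{e_1}4^{e_1}(2L)^{e_2}$ is increasing in $e_1\le n_1$ and $e_2\le n_2$.
\end{proof}

\begin{lemma}[Warren~\cite{warren1968}]\label{lm:warren}
If $M\ge n$, then $M$ real polynomials of degree at most $D$ in $n$ variables take at most $(4\mathrm eDM/n)^n$ sign patterns with no zero entry.
\end{lemma}

\subsubsection{Proof of Proposition~\ref{pr:bin}}

\begin{proof}
The upper bounds follow from Proposition~\ref{pr:main}. Write $\dbin=Km$, let $p$ attain the maximum in~\eqref{eq:mu}, and put $M=\dim p\V$. Choose $M$ coordinate tensors whose images under $p$ form a basis of $p\V$. Every subset sum of these tensors is binary. So, in this basis, the image of~\eqref{eq:proj} contains $\{0,1\}^M$.

Apply Lemma~\ref{lm:count} with $n_1=mk(p)N$ and $n_2=ms(p)R$. It gives
\[
2^M\le\binom{n_1+n_2}{n_1}4^{n_1}(2L)^{n_2}\le(2L+4)^{n_1+n_2}.
\]
By Lemma~\ref{lm:size}, $M/(n_1+n_2)=(1+o(1))\mu/\dbin$. This proves (i).

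Let $\theta=n_1/(n_1+n_2)$, and let $\eta$ be the binary entropy function. The first inequality above gives
\[
\frac{M}{n_1+n_2}\le\eta(\theta)+2\theta+(1-\theta)\log_2(2L).
\]
If $R/N\to0$, then $\theta\to1$ and the right side tends to $2$. If $L=1$ and $R/N\to\infty$, then $\theta\to0$ and it tends to $1$. This proves (ii) and (iii).

For (iv) we count sign patterns as in~\cite{alon1985}. The $M'=N^2R^L$ differences $f-\tau$ are polynomials of degree at most $L+2$ in $n=(N+R)\dsep+1$ variables, and they take all $2^{M'}$ sign patterns. If $M'\ge n$, Lemma~\ref{lm:warren} gives $2^{M'/n}\le4\mathrm e(L+2)M'/n$. So $M'/n=O(1)$ in all cases, and~\eqref{eq:range} gives $\dsep=\Omega(\mu)$.
\end{proof}

\subsection{Proposition~\ref{pr:best}}\label{app:best}

The proof uses alternation and a staircase of matrix units, two classical devices from the theory of polynomial identities~\cite{amitsur1950}.

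\subsubsection{Auxiliary Lemmas}

\begin{lemma}\label{lm:unit}
Let $\delta\in\V_{2,L}$ have a one in cell $(1,2,1,\dots,L)$ and zeros elsewhere. If $\delta$ is a limit of atoms, then $\bm A$ is $L$-hop fully expressive.
\end{lemma}

\begin{proof}
Every signed coordinate tensor of $\V_{N,R}$ has the form $(\bm E'^{\otimes2}\otimes\bm C'^{\otimes L})\delta$. By~\eqref{eq:equiv}, it is a limit of atoms. So the convex cone $\mathcal K_{N,R}$ lies in no closed half-space, and hence equals $\V_{N,R}$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:best}}

\begin{proof}
If $K=1$, then $F$ is symmetric in its entity slots. If $L>K$, then antisymmetrizing the $L$ relation slots kills $F$. In either case condition (d) of Proposition~\ref{pr:crit} fails.

Let $K>L$ and take the cyclic structure. Then $g(\bm e_j)=\bm e_j\bm e_{j+1}^\top$ for $j\in[L]$. The only nonzero product of $L$ of these matrices is $g(\bm e_1)\cdots g(\bm e_L)=\bm e_1\bm e_{L+1}^\top$. So the rows $\bm E_1=\bm e_1$, $\bm E_2=\bm e_{L+1}$ and $\bm C_j=\bm e_j$ give the atom $\delta$, and Lemma~\ref{lm:unit} applies.

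Let $K=L\ge2$. Take $A_{i,i+1}=i$ for $i<K$, $A_{KK}=K$, and zeros elsewhere. Put $\bm E_1=\bm e_1/\epsilon$, $\bm E_2=\epsilon\bm e_K$ and $\bm C=\bm I_K$. This atom has two nonzero entries: $1$ in cell $(1,2,1,\dots,K)$ and $\epsilon^2$ in cell $(2,2,K,\dots,K)$. It tends to $\delta$ as $\epsilon\to0$, so Lemma~\ref{lm:unit} applies again.

We now compute $\mu$ for the cyclic structure with $K>L$. If $K=2$, then $L=1$, $k=s=k_\pm=2$ and $s_\pm=1$, so $\mu=N^2R/(N+R)$.

Let $K\ge3$, and read indices modulo $K$. For $\bm\epsilon\in\{\pm1\}^K$, put $\bm U=\mathrm{diag}(\epsilon_i)$ and $\bm X=\mathrm{diag}(\epsilon_i\epsilon_{i+1})$. Then $g(\bm X\bm x)=\bm Ug(\bm x)\bm U$. So $F$ is unchanged when $\bm U$ is applied in both entity slots and $\bm X$ in all relation slots. It is also unchanged by a simultaneous cyclic shift of the coordinates in all slots. These operations commute with $\Gamma$, so they fix $pF$ and preserve $\mathcal N_e(p)$ and $\mathcal N_r(p)$.

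The $K$ characters $\bm\epsilon\mapsto\epsilon_i$ are distinct. Since $K\ge3$, so are the $K$ characters $\bm\epsilon\mapsto\epsilon_i\epsilon_{i+1}$. Hence both null spaces are spanned by unit vectors. By shift invariance, each is $0$ or $\R^K$. For $p\ne0$ we have $pF\ne0$, so both are $0$ and $k(p)=s(p)=K$. The maximum in~\eqref{eq:mu} is then attained at $p=1$, which gives $\mu=N^2R^L/(N+R)$.

Proposition~\ref{pr:main} gives the stated value of $\dreal$. Any structure has only $(N+R)d$ parameters, so it needs $d\ge N^2R^L/(N+R)$ to fit all of $\V$.
\end{proof}

\end{document}
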